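# RigidSpec: Stationary Speculative Decoding Is Memoryless

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit algorithms for speculative decoding are analyzed under the assumption that the mean accepted length of each drafter does not depend on the history. This assumption was proposed as a realistic relaxation of i.i.d. acceptance. We ask which target–draft pairs satisfy it. For vanilla speculative decoding, the mean is the same at every prefix only if the acceptance rate is the same at every prefix, in which case the lengths are i.i.d. truncated geometric. This rigidity is stable. If the mean stays within $\varepsilon$ of a constant, then the whole conditional law stays within $10\varepsilon$ of one truncated geometric law in Wasserstein distance, for every speculation length. An average-case version holds in $L^r$ for every $r>1$ and fails at $r=1$. As a consequence, an algorithm that reads the verifier's probabilities has stopping time regret below one round under stationarity. When the means fluctuate by a factor $1\pm\varepsilon$, its regret on texts of expected length $\bar N$ is $1+O(\varepsilon\sqrt{\bar N})$, and the term $\varepsilon\sqrt{\bar N}$ is necessary. Finally, we show that a static draft tree is rigid exactly when it is perfect, and that block verification can force regret $\Omega(\sqrt{\bar N})$ even under exact stationarity.

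## 1 Introduction

A language model produces one token per forward pass. Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) saves passes by letting a cheap drafter propose several tokens, which the target model then checks together. The classical analysis supposes that draft tokens are accepted independently at a fixed rate. The number of tokens produced in a round is then truncated geometric.

Hou et al. (2025) treat the choice among $K$ drafters as a bandit problem, called BanditSpec. They regard independence as unrealistic and assume only that each drafter has a *stationary mean* accepted length. Under this assumption they prove a logarithmic bound on the stopping time regret. For abstract rewards, a constant conditional mean is much weaker than independence. Accepted lengths have more structure, because rounds that start at neighboring prefixes test the same tokens. We therefore ask how much dependence a stationary mean permits, and how much there is to learn when it holds.

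Our contributions are as follows.

- **Rigidity.** For vanilla speculative decoding, a stationary mean forces the classical i.i.d. model. We prove a quantitative version, in the worst case and on average over the text. Its constants do not depend on the vocabulary, the acceptance rate or the speculation length (Theorem 4.1), and it is tight up to these constants (Proposition 4.3).
- **Regret.** We give an algorithm, RigidSpec, whose regret under stationarity is less than one round, whatever the number of drafters, their gaps and the text length. Under approximate stationarity its regret has the optimal dependence on the fluctuation and the text length (Theorems 5.1 and 5.2(a)).
- **Limits.** We classify the rigid static draft trees (Theorem 4.4). We also show that the bounded regret is lost under block verification, with the same feedback and the same assumption (Theorem 5.2(b)).

Earlier work is discussed in Appendix A, and the proofs are in Appendix B.

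## 2 Preliminaries

**Decoding.** Fix a prompt $\mathrm{pt}$ and a target model $P$. The target generates $X_1,\dots,X_N$, where $X_N$ is the first EOS token. We write $x_n$ for the prompt followed by $X_1,\dots,X_n$. A *prefix* is an EOS-free extension $x$ of the prompt that is reached with probability $\pi(x)>0$. As in Hou et al. (2025), we assume $\bar N:=\mathbb E N<\infty$. Thus $\sum_x\pi(x)=\bar N$.

**Vanilla Speculative Decoding.** A drafter $Q$ samples $L\ge1$ tokens autoregressively. They are checked in order, and token $v$ at prefix $x$ is accepted with probability $\min\{1,P(v|x)/Q(v|x)\}$. The first rejected token is replaced by a sample proportional to $(P-Q)_+$. If none is rejected, a bonus token is drawn from $P$. A round also ends at EOS. Let $Y\in\{1,\dots,L+1\}$ be the number of tokens it produces.

Define an operator on bounded functions of prefixes by
$$(Mg)(x)=\sum_{v\ne \mathrm{EOS}}\min\{P(v|x),Q(v|x)\}\,g(xv).$$
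For a round starting at $x$, the tail probabilities, the acceptance rate and the mean length are
$$a_k(x):=\mathbb P(Y>k\mid x)=(M^k\mathbf 1)(x)\ \ (0\le k\le L),\qquad \alpha:=a_1,\qquad m:=\sum_{k=0}^La_k. \tag{1}$$
The truncated geometric law $\mathrm{TGD}(p)$ has tails $p^k$ for $0\le k\le L$. Its mean $\mu(p)=1+p+\dots+p^L$ increases from $1$ to $L+1$ on $[0,1]$.

**Stopping Time Regret.** There are $K\ge2$ arms, with drafters $Q_i$ and associated functions $\alpha_i,m_i$. An algorithm $\mathtt{ALG}$ picks one arm per round, and $\mathrm{ST}(\mathtt{ALG})$ is its number of rounds. If $\mathtt{ALG}_i$ always picks arm $i$, then
$$\mathrm{Reg}(\mathtt{ALG})=\mathbb E\,\mathrm{ST}(\mathtt{ALG})-\min_i\mathbb E\,\mathrm{ST}(\mathtt{ALG}_i).$$
The text has the same law under every algorithm, and the round lengths $Y_t$ sum to $N$. Hence
$$\bar N=\mathbb E\sum_{t\le \mathrm{ST}}\mathbb E[Y_t\mid\text{history and arm of round }t]. \tag{2}$$

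**Notations.** We write $\|g\|_r^r=\sum_x\pi(x)|g(x)|^r=\mathbb E\sum_{n<N}|g(x_n)|^r$ and $\|g\|_\infty=\sup_x|g(x)|$. The Wasserstein-1 distance is $W_1$. The letters $c,C$ denote positive absolute constants.

## 3 Stationary Means in Speculative Decoding

**Definition 3.1.** Arm $i$ is *$\varepsilon$-stationary* if there is $\mu_i\in[1,L+1]$ with $|m_i(x)-\mu_i|\le\varepsilon\mu_i$ at every prefix. It is *stationary* if this holds with $\varepsilon=0$.

Assumption 4.1 of Hou et al. (2025), which we call (S), says that each $m_i$ is constant on the prefixes at which a round can start. The next proposition relates the two notions. Call a token $v\ne\mathrm{EOS}$ *residual at $x$* if $P(v|x)>Q_1(v|x)$.

**Proposition 3.2.**

(a) If canonical decoding (one token per round) is also available as an arm, then (S) implies that every arm is stationary.

(b) Suppose $P$ and $Q_1$ have full support and every prefix has a residual token. If (S) holds for every prompt, with means that may depend on the prompt, then every arm is stationary.

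(c) Suppose $P$ and $Q_1$ have full support and $\alpha_1\le1-\beta$ for some $\beta>0$. If (S) holds for the given prompt, there is a stopping time $\tau\le N$ with
$$\mathbb E\tau\le(L+1)\big(1+(1+\log L)/\beta\big)$$
such that, on $\{\tau<N\}$, every $m_i$ equals its value under (S) at $x_\tau$ and all its extensions.

Full support holds for softmax models at any positive temperature. Some condition of this kind is needed. With a single deterministic drafter, the text reveals where rounds begin, so the target can impose any law on their lengths.

**Question:** *Which target–draft pairs are stationary, or nearly stationary?*

**Interpretation of the Question.** Stationarity imposes one equation on the $L$ tail probabilities at each prefix. It seems that a high acceptance rate at one prefix could be offset by lower rates just after it. However, those later prefixes have equations of their own and need further corrections. The issue is whether the corrections can continue indefinitely while all rates stay in $[0,1]$.

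## 4 Rigidity of the Accepted Length

### 4.1 Upper Bounds on the Distance from the Geometric Model

The following theorem holds for every target and every drafter.

**Theorem 4.1 (Stability).** Let $p\in[0,1]$ and $\mu=\mu(p)$. Then
$$\sup_x W_1\big(\mathrm{Law}(Y\mid x),\mathrm{TGD}(p)\big)\le10\,\|m-\mu\|_\infty. \tag{3}$$
Moreover, for every $1\le k\le L$ and $1<r\le\infty$,
$$\|a_k-p^k\|_r\le\frac{20}{1-1/r}\cdot\frac{\|m-\mu\|_r}{\mu}. \tag{4}$$

**Corollary 4.2 (Rigidity).** An arm is stationary with mean $\mu(p)$ if and only if $\alpha\equiv p$. In that case its accepted length has law $\mathrm{TGD}(p)$ given any history.

The corollary follows from (4) and (1). It identifies the stationary model with the i.i.d. model that it was meant to relax. It also shows that a drafter that is stationary at one speculation length is stationary at all of them.

The case $r=2$, $k=1$ of (4) applies to models that are only stationary on average. Along the generated text, the root mean square deviation of the acceptance rate is at most $40$ times the relative root mean square deviation of the mean length. So long drafts cannot average out the fluctuations of the acceptance rate.

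The bounds in the supremum norm use only (1) and the fact that $M$ is a substochastic kernel. They therefore also hold if tokens after EOS are counted in $Y$.

### 4.2 Tightness

Bound (3) is tight up to its constant, because $W_1$ is at least the difference of the means. The next result concerns (4).

**Proposition 4.3 (Tightness).**

(a) For every $L$, $r$ and $p\in(0,1)$, some pair $(P,Q)$ has $\|\alpha-p\|_r\ge\|m-\mu(p)\|_r/\mu(p)>0$.

(b) For $p=1/2$ and every $L\ge3$, some pair has $\|\alpha-p\|_1\ge cL\,\|m-\mu(p)\|_1>0$.

Thus a bound uniform in $L$ holds exactly for $r>1$.

### 4.3 Draft Trees

Hou et al. (2025) also consider tree shapes as arms. Let the drafter rank the tokens at each prefix. A *shape* is a finite prefix-closed set $T$ of words over the ranks $\{1,\dots,b\}$ that contains a nonempty word. A round outputs tokens from $P$, up to and including the first one that is EOS or takes the word of ranks outside $T$.

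Call $T$ *rigid* if, for every target and ranking, a mean length that is the same at all prefixes implies a law of $Y$ that is the same at all prefixes. Call $T$ *perfect* if it consists of all words of length at most $L$ over some set of ranks, for some $L$.

**Theorem 4.4 (Classification).** A shape is rigid if and only if it is perfect.

## 5 Drafter Selection without Exploration

### 5.1 Upper Bound

**Algorithm Design.** A verification pass computes $P(\cdot|y)$ at $L+1$ prefixes $y$. We let the algorithm read these distributions and evaluate the drafters. We call this *verifier feedback*. It needs no further call to the target, as Liu et al. (2025) observed.

Given $p$, put
$$h_j=1+p+\dots+p^{L-j}\ \ (0\le j\le L),\qquad h_{L+1}=0.$$
The *phase* at position $n$ is the number of tokens that the round containing $X_{n+1}$ has produced before it.

**Algorithm 1: RigidSpec$(\varepsilon,\beta)$.**

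1. Use arm 1 in the first round. Compute $\alpha_i(\mathrm{pt})$ for all $i$. Set $p=\max_i\alpha_i(\mathrm{pt})$ and $\mathcal A=\{i:\alpha_i(\mathrm{pt})\ge p-80\varepsilon\}$.
2. If $\varepsilon=0$, use any arm of $\mathcal A$ in all later rounds.
3. Otherwise, for each $i\in\mathcal A$, simulate the phase $j_{i,n}$ of $\mathtt{ALG}_i$ on the generated text. Give the losses
$$\ell_{i,n}=h_{j_{i,n}+1}\,\big(p-\alpha_i(x_n)\big)/\mu(p)$$
to a lazy version of Hedge. Start each round with the arm that it currently holds.

The simulation and the tuning of Hedge are specified in Appendix B.5. For $\varepsilon=0$, the only extra work is one evaluation of each drafter.

**Theoretical Analysis.**

**Theorem 5.1 (Upper Bound).** Consider vanilla speculative decoding.

(a) If all arms are stationary, RigidSpec with $\varepsilon=0$ has regret $1-\mu_1/\max_i\mu_i<1$.

(b) If all arms are $\varepsilon$-stationary and $\alpha_i\le1-\beta$ for all $i$, then
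$$\mathrm{Reg}\le1+C\varepsilon\sqrt{\bar N\log K/\beta}.$$

In the setting of Proposition 3.2(c), the algorithm can detect $\tau$, read the rates at $x_\tau$ and then commit. By (2), this has regret at most $\mathbb E\tau+1$.

For comparison, Theorem 4.3 of Hou et al. (2025) gives $O\big(L^2\log\bar N\sum_{i\ne i^*}1/(\mu_{i^*}\Delta_i)\big)$, where $\Delta_i$ are the gaps. Their logarithmic lower bound is not contradicted, since it concerns algorithms without verifier feedback.

### 5.2 Lower Bounds

Block verification (Sun et al., 2024) is a lossless rule that checks the same chain of draft tokens jointly. We use one published property of it. Given the first $k$ draft tokens $v_{1:k}$, all of them are accepted with probability $\rho_k$, where
$$\rho_0=1,\qquad\rho_k=\min\Big\{1,\ \rho_{k-1}\frac{P(v_k|xv_{1:k-1})}{Q(v_k|xv_{1:k-1})}\Big\}. \tag{5}$$

**Theorem 5.2 (Lower Bound).** Let $K=2$ and $\bar N\ge4(L+1)$. For every algorithm with verifier feedback, the following instances exist, each with expected length $\bar N$.

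(a) For vanilla verification and any $\varepsilon\in(0,1]$, an instance with $\varepsilon$-stationary arms, $\alpha_i\le1/2$, and $\mathrm{Reg}\ge c\varepsilon\sqrt{\bar N}/L$.

(b) For block verification with $L=2$, an instance with stationary arms and $\mathrm{Reg}\ge c\sqrt{\bar N}$.

Part (a) matches Theorem 5.1(b) in $\varepsilon$ and $\bar N$, up to the one additive round. Part (b) shows that stationarity and verifier feedback alone do not give bounded regret. Theorem 5.1(a) depends on the rigidity of token-by-token verification.

## 6 Conclusions and Discussions

For vanilla speculative decoding, the distance from a stationary mean and the distance from the i.i.d. model agree up to an absolute constant. Under exact stationarity, one target call identifies the best drafter. Our results are theoretical, and three directions remain open.

**Other Drafters.** Identity (1) requires that the drafter depend only on the prefix, and not on where the round began. Our rigidity results therefore do not cover Medusa, EAGLE or lookup drafters.

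**Average-Case Regret.** Theorem 5.1(b) needs known uniform bounds $\varepsilon$ and $\beta$. It is natural to seek a parameter-free bound in terms of $\|m_i-\mu_i\|_2$, using (4).

**Remaining Parameters.** We have not determined the optimal dependence of the regret on $K$, $L$ and $\beta$.

## References

- Chen, C., et al. (2023). Accelerating large language model decoding with speculative sampling. arXiv:2302.01318.
- Chen, Z., et al. (2024). Sequoia: Scalable and robust speculative decoding. NeurIPS.
- Choquet, G., and Deny, J. (1960). Sur l'équation de convolution $\mu=\mu*\sigma$. *C. R. Acad. Sci. Paris* 250.
- Geulen, S., Vöcking, B., and Winkler, M. (2010). Regret minimization for online buffering problems using the weighted majority algorithm. COLT.
- Gu, H.-M., and Lau, K.-S. (1984). Integrated Cauchy functional equation with an error term and the exponential law. *Sankhyā A* 46.
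- Hou, Y., et al. (2025). BanditSpec: Adaptive speculative decoding via bandit algorithms. ICML; arXiv:2505.15141.
- Kim, T., Jung, H., and Yun, S.-Y. (2026). Multi-drafter speculative decoding with alignment feedback. arXiv:2604.05417.
- Leviathan, Y., Kalman, M., and Matias, Y. (2023). Fast inference from transformers via speculative decoding. ICML.
- Liu, H., Huang, J., Jia, Z., Park, Y., and Wang, Y.-X. (2025). Not-a-Bandit: Provably no-regret drafter selection in speculative decoding for LLMs. arXiv:2510.20064.
- Shanbhag, D. N. (1977). An extension of the Rao–Rubin characterization of the Poisson distribution. *J. Appl. Probab.* 14.
- Shimizu, R. (1980). Functional equation with an error term and the stability of some characterizations of the exponential distribution. *Ann. Inst. Statist. Math.* 32.
- Sun, Z., et al. (2024). Block verification accelerates speculative decoding. arXiv:2403.10444.
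- Yin, M., Chen, M., Huang, K., and Wang, M. (2024). A theoretical perspective for speculative decoding algorithm. NeurIPS.

## Appendix A Related Works

**Speculative Decoding.** The formula for the acceptance rate and the truncated geometric model are due to Leviathan et al. (2023). Yin et al. (2024) count rejections without assuming independence. Chen et al. (2024) optimize trees under the assumption that acceptance depends only on the rank of a child.

**Drafter Selection.** Hou et al. (2025) and Kim et al. (2026) bound the stopping time regret of bandit algorithms under stochastic assumptions. Identity (2) underlies the regret decomposition of Hou et al. The closest algorithm to ours is HedgeSpec (Liu et al., 2025), from which we take the idea of scoring all drafters on the verified text. Its guarantees are of order $\sqrt N$ and concern sums of acceptance rates or lengths over token positions, rather than the stopping time. Lazy sampling for Hedge appears in Geulen et al. (2010).

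**Characterizations of the Geometric Law.** Stationarity implies that $u_n=(M^n\mathbf 1)(x)$ solves $u_n+\dots+u_{n+L}=\mu u_n$. Once this is noticed, Corollary 4.2 also follows from the lemma of Shanbhag (1977), a discrete relative of the Choquet–Deny theorem. Shimizu (1980) and Gu and Lau (1984) study such equations with an error term. We do not know of earlier bounds like (3) and (4), which are uniform in $L$ and $p$, or of an earlier application to speculative decoding. Our proof adapts the Eneström–Kakeya device of multiplying a polynomial by a linear factor.

## Appendix B Proofs of Main Results

### B.1 Proof of Proposition 3.2

Let $R$ be the set of prefixes at which a round can start. Canonical steps reach every prefix, which proves (a).

Under full support, arm 1 gives two facts.

1. If $x\in R$, then $xw\in R$ for every EOS-free $w$ of length $L+1$. Indeed, the first $L$ tokens can be accepted and the last can be the bonus token.
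2. Every prefix $y$ that ends in a generated residual token is in $R$. Take its last proper ancestor whose generated length is a multiple of $L+1$, which is in $R$ by fact 1. From there, one round can accept all remaining tokens but the last, and produce the last as a replacement or a bonus token.

For (b), take prefixes $x$ and $xv$, and a token $v'$ that is residual at $xv$. By fact 2, a round can start at $xvv'$ both when the prompt is $x$ and when it is $xv$. Hence $m_i(x)=m_i(xvv')=m_i(xv)$, so $m_i$ is constant.

For (c), let $\tau$ be the first time at which the text has ended, or every nonzero class modulo $L+1$ contains the index of a residual token. If $\tau<N$, facts 1 and 2 put $x_\tau$ and all its extensions in $R$. Each token is residual or EOS with conditional probability at least $1-\alpha_1\ge\beta$. So $\mathbb P(\tau>(L+1)k)\le\min\{1,Le^{-\beta k}\}$. Summing over $k\ge0$ gives the bound. ∎

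### B.2 Proof of Theorem 4.1

Put $f=m-\mu$ and $g_k=a_k-p^k$. We derive a fixed-point equation for $g_k$ and show that it contracts.

**Step 1: A polynomial identity.** Recall that $h_0=\mu$ and $h_j=1+ph_{j+1}$ for $0\le j\le L$. Define
$$G_k(z)=\sum_{j=0}^{k-1}p^{k-1-j}z^j,\qquad q(z)=\sum_{k=1}^LG_k(z)=\sum_{j=0}^{L-1}h_{j+1}z^j.$$
Since $(z-p)G_k(z)=z^k-p^k$, identity (1) gives
$$g_k=G_k(M)(\alpha-p),\qquad f=q(M)(\alpha-p). \tag{6}$$

Let $t(z)=\sum_{j=0}^Lt_jz^j$ with $t_j=1-h_{j+1}/h_1$. Then
$$(p+1/h_1-z)\,q(z)=\mu-t(z). \tag{7}$$
Indeed, the constant term on the left is $ph_1+1=\mu$. For $1\le j\le L$, the coefficient of $z^j$ is $(p+1/h_1)h_{j+1}-h_j=-t_j$.

Multiply (7) by $G_k(z)$, substitute $z=M$, and apply both sides to $\alpha-p$. By (6),
$$\mu g_k=t(M)g_k+B_k(M)f,\qquad B_k(z):=G_k(z)/h_1-z^k+p^k. \tag{8}$$
For $k\le L$ we have $G_k(1)\le h_1$. So the absolute values of the coefficients of $B_k$ sum to at most $3$.

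**Step 2: Two bounds on $t(M)$.** We have $t_0=0$ and $t_L=1$. The increments $t_j-t_{j-1}=p^{L-j}/h_1$ are nonnegative and nondecreasing, so $0\le t_j\le j/L$. The sequence $a_j(x)$ is nonincreasing. Chebyshev's sum inequality therefore gives
$$(t(M)\mathbf 1)(x)\le\sum_{j=0}^L\frac jL\,a_j(x)\le\frac{m(x)}2. \tag{9}$$

Also $t_j=p^{L-j}(1+\dots+p^{j-1})/h_1\le p^{L-j}$, so $\sum_jt_j\le\mu$. Since $\pi(x)\min\{P(v|x),Q(v|x)\}\le\pi(xv)$, the operator $M$ is a contraction for $\|\cdot\|_1$. Hence
$$\|t(M)g\|_1\le\mu\|g\|_1. \tag{10}$$
By Jensen's inequality, $M$ is also a contraction for every $\|\cdot\|_r$.

**Step 3: Proof of (3).** The Wasserstein distance at $x$ equals $W(x)=\sum_{k=1}^L|g_k(x)|$. Let $e=\|f\|_\infty$. Take absolute values in (8) and sum over $k$. Using (9) and $q(M)\mathbf 1\le h_1m$, we obtain, pointwise,
$$\mu W\le\frac m2\|W\|_\infty+e(2m+\mu).$$
Since $m\le\mu+e$, this gives $(\mu-e)\|W\|_\infty\le2e(3\mu+2e)$.

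If $e\le\mu/4$, it follows that $\|W\|_\infty\le28e/3$. If $e>\mu/4$, then $W\le m+\mu\le2\mu+e\le9e$.

**Step 4: Proof of (4).** Let $s=1-1/r$ and $\mathcal G=\{x:m(x)\le3\mu/2\}$. Outside $\mathcal G$ we have $\mu|g_k|\le\mu\le2|f|$. On $\mathcal G$, for finite $r$, Hölder's inequality and (9) give
$$t(M)|g_k|\le(3\mu/4)^{s}\big(t(M)|g_k|^r\big)^{1/r}.$$
By (10), $\|\mathbf 1_{\mathcal G}\,t(M)g_k\|_r\le(3/4)^s\mu\|g_k\|_r$. For $r=\infty$ the same bound follows directly from (9).

Now use (8) on $\mathcal G$ and the trivial bound outside it:
$$\mu\|g_k\|_r\le(3/4)^s\mu\|g_k\|_r+3\|f\|_r+2\|f\|_r.$$
The norms are finite, and $(3/4)^s\le1-s/4$. Rearranging proves (4). ∎

### B.3 Proof of Proposition 4.3

Use the vocabulary $\{0,1,\mathrm{EOS}\}$ and let $Q$ always draft $0$. The target gives $0$ probability $\alpha(x)$ and splits the rest equally. Let $\alpha=p$ except on the prefixes $y_n=\mathrm{pt}\,0^n$, and put $d_n=\pi(y_n)(\alpha(y_n)-p)$.

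Every finitely supported sequence $(d_n)$ can be realized after multiplication by a small positive constant. The function $m-\mu(p)$ vanishes off the prefixes $y_n$, and (6) gives
$$\pi(y_n)\big(m(y_n)-\mu(p)\big)=\sum_{j=0}^{L-1}h_{j+1}d_{n+j}. \tag{11}$$

For (a), let only $d_0$ be nonzero. Then $m-\mu(p)=h_1(\alpha-p)$, and $h_1\le\mu(p)$.

For (b), write $(1-z)q(z)=h_1(1-\mathbb Ez^J)$, where $\mathbb P(J=j)=p^{L-j}/h_1$ for $1\le j\le L$. At $p=1/2$ we have $h_1\le2$, $\mathbb EJ\ge L-1$ and $\operatorname{Var}J\le3$. Take $\theta=2\pi/\mathbb EJ\le\pi$ and $z=e^{\mathrm i\theta}$. Then
$$|1-\mathbb Ez^J|=|1-\mathbb Ee^{\mathrm i\theta(J-\mathbb EJ)}|\le3\theta^2/2,\qquad|1-z|\ge2\theta/\pi.$$
Hence $|q(z)|\le C/L$.

Choose $d_n=\lambda\cos(n\theta)$ for $n<n_0$ and $d_n=0$ afterwards. Since $|\cos|\ge\cos^2$, we have $\|\alpha-p\|_1\ge\lambda(n_0/2-O_L(1))$. By (11), $\|m-\mu(p)\|_1\le\lambda(n_0|q(z)|+O_L(1))$, and this norm is positive by Corollary 4.2. Taking $n_0$ large and then $\lambda$ small finishes the proof. ∎

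### B.4 Proof of Theorem 4.4

Suppose $T$ is perfect over the rank set $A$. Then (1) holds for the substochastic kernel that gives weight $P(v|x)$ to each $v\ne\mathrm{EOS}$ whose rank is in $A$. Bound (3) shows that $T$ is rigid.

Now suppose $T$ is not perfect. Let $T_l$ be its words of length $l$, and let $A=T_1$. Let $k\ge2$ be minimal with $T_k\ne A^k$. Then $T_k$ is nonempty. On $U=\{u\in(0,\infty)^b:\sum_{j\in A}u_j=1\}$ define
$$\Phi_l(u^1,\dots,u^l)=\sum_{w\in T_l}\prod_{i=1}^lu^i_{w_i}.$$
For $l<k$ we have $\Phi_l=1$.

The function $\Phi_k$ is not constant. If $T_k\subsetneq A^k$, it comes arbitrarily close to both $0$ and $1$ near suitable unit vectors. Otherwise some word of $T_k$ has a letter outside $A$, and increasing the corresponding coordinate increases $\Phi_k$. So there is a sequence $(u^n)$ in $U$ of period $2k$ such that, with $\phi_l(n)=\Phi_l(u^n,\dots,u^{n+l-1})$, the sequence $\phi_k$ is not constant.

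For $\theta>0$, consider the following map on $2k$-periodic sequences in $[0,\theta]$:
$$s_n\mapsto\theta\Big/\Big(1+\sum_{l\ge2}s_{n+1}\cdots s_{n+l-1}\,\phi_l(n)\Big).$$
By Brouwer's theorem it has a fixed point $(s_n)$, which is positive.

After $n$ generated tokens, let the target give rank $j\le b$ probability $s_nu^n_j$. The remaining mass goes equally to EOS and one other token, both ranked after the first $b$. This is a valid model for small $\theta$. At every prefix, the mean length is
$$1+\sum_{l\ge1}s_n\cdots s_{n+l-1}\,\phi_l(n)=1+\theta.$$
If $s_n$ were a constant $s\in(0,\theta]$, then $\sum_{l\ge k}s^{l-k}\phi_l(n)$ would not depend on $n$. For small $\theta$ this is impossible, because $\phi_k$ is not constant. So $\mathbb P(Y>1\mid x_n)=s_n$ varies, and $T$ is not rigid. ∎

### B.5 Proof of Theorem 5.1

For (a), Corollary 4.2 gives $\mu_i=\mu(\alpha_i(\mathrm{pt}))$. So every arm in $\mathcal A$ has mean $\mu^*=\max_i\mu_i$. By (2), $\mathbb E\,\mathrm{ST}(\mathtt{ALG}_i)=\bar N/\mu_i$, while RigidSpec satisfies $\bar N=\mu_1+\mu^*(\mathbb E\,\mathrm{ST}-1)$. This proves (a). We prove (b) for $\varepsilon>0$ in four steps.

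**Step 1: A token-level identity.** Generate the text from $P$. Given the text, draw independent coins $C_{i,n+1}$ that equal $1$ with probability
$$\min\{1,Q_i(X_{n+1}|x_n)/P(X_{n+1}|x_n)\}\cdot\mathbf 1\{X_{n+1}\ne\mathrm{EOS}\}.$$
Let a round of arm $i$ end at its first zero coin or after $L+1$ tokens. A non-EOS token $v$ then appears with coin $1$ with probability $\min\{P,Q_i\}(v)$, and with coin $0$ with probability $(P-Q_i)_+(v)$. This is the law of vanilla speculative decoding.

RigidSpec uses the observed verdicts as the coins of its current arm and draws the other coins itself. It sets $j_{i,0}=0$. It sets $j_{i,n+1}=j_{i,n}+1$ if $C_{i,n+1}=1$ and $j_{i,n}<L$, and $j_{i,n+1}=0$ otherwise.

For any algorithm, let $I_n$ and $j_n$ be its arm and phase at position $n$. Over one round, the terms
$$h_{j_n}-C_{I_n,n+1}h_{j_n+1}=1+h_{j_n+1}(p-C_{I_n,n+1})$$
telescope to $h_0=\mu(p)$. Given the past, $C_{I_n,n+1}$ has mean $\alpha_{I_n}(x_n)$. Hence, for every $p\in[0,1]$,
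$$\mathbb E\,\mathrm{ST}=\frac{\bar N}{\mu(p)}+\mathbb E\sum_{n<N}\tilde\ell_n,\qquad\tilde\ell_n:=\frac{h_{j_n+1}}{\mu(p)}\big(p-\alpha_{I_n}(x_n)\big). \tag{12}$$
For $\mathtt{ALG}_i$ we have $\tilde\ell_n=\ell_{i,n}$. For RigidSpec, the first round contributes $1-m_1(\mathrm{pt})/\mu(p)<1$ to the expected sum.

**Step 2: Rigidity makes the losses small.** Let $\delta=20\varepsilon$. By (4) with $r=\infty$, each $\alpha_i$ varies by at most $2\delta$. Let $i_0$ attain $p=\max_i\alpha_i(\mathrm{pt})$.

A discarded arm satisfies $\alpha_i<p-2\delta\le\alpha_{i_0}$ everywhere. By (12) with parameter $p-2\delta$, it is no better than $i_0$. So $\mathcal A$ contains a best arm $i^*$.

Every $i\in\mathcal A$ satisfies $|p-\alpha_i|\le6\delta$. Thus $|\ell_{i,n}|\le6\delta$, and $|\tilde\ell_n|\le6\delta$ after the first round.

**Step 3: The cost of a switch.** Let $\Lambda_n$ be the arm that Hedge holds after seeing the losses at positions $0,\dots,n-1$. These losses are available when a round starts at $n$. Call $s<N$ a *change* if $s=0$ or $\Lambda_s\ne\Lambda_{s-1}$, and let $S$ be the number of changes.

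Consider a position $n$, and let $s\le n$ be the latest change. Call $n$ *settled* if at least two of the coins $C_{I_u,u+1}$, $s\le u<n$, are zero. After the first zero, the algorithm uses $\Lambda_s$. The second zero resets both its own phase and the simulated phase of $\Lambda_s$, and the two agree from then on. So $\tilde\ell_n=\ell_{\Lambda_n,n}$ at settled positions.

Each coin is zero with conditional probability at least $\beta$. Each change therefore accounts for at most $2/\beta$ unsettled positions in expectation. Positions in the first round are unsettled. By (12),
$$\mathrm{Reg}\le1+\mathbb E\sum_{n<N}(\ell_{\Lambda_n,n}-\ell_{i^*,n})+\frac{24\delta}\beta\,\mathbb ES. \tag{13}$$

**Step 4: Concluding the proof.** Rescale the losses from $[-6\delta,6\delta]$ to $[0,1]$. Restart Hedge in epochs of $T_e=2^e\lceil1/\beta\rceil$ positions, $e\ge0$, with rate $\eta_e=\sqrt{\beta\log K/T_e}$. Within an epoch, sample successive arms from a maximal coupling of the successive distributions. Each probability shrinks by a factor of at least $e^{-\eta_e}$ at worst, so a change has probability at most $\eta_e$.

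Condition on the text and the coins. This fixes $N$ and all losses, independently of the sampling by Hedge. On any initial part of an epoch, Hedge has expected rescaled regret at most $\log K/\eta_e+\eta_eT_e/8$. So the epoch contributes to (13) at most
$$12\delta\Big(\frac{\log K}{\eta_e}+\frac{\eta_eT_e}8+\frac2\beta(1+\eta_eT_e)\Big)\le C\delta\sqrt{T_e\log K/\beta}.$$

Every epoch that starts has $T_e\le N+\lceil1/\beta\rceil$. Summing the geometric series and applying Jensen's inequality proves (b) when $\bar N\ge1/\beta$. When $\bar N<1/\beta$, identity (12) and Step 2 give $\mathrm{Reg}\le1+12\delta\bar N\le1+12\delta\sqrt{\bar N/\beta}$. ∎

### B.6 Proof of Theorem 5.2

**Step 1: A random target.** Let $D=2\lceil9\sqrt{\bar N}\rceil$ and $\Delta=2/D$. The vocabulary consists of $u_1$, $u_2$, EOS and a set $G$ of $D$ other tokens. Given signs $\sigma(x)\in\{\pm1\}$ and $\kappa\le1/8$, put
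$$P(u_1|x)=\tfrac38+\kappa\sigma(x),\qquad P(u_2|x)=\tfrac38-\kappa\sigma(x),\qquad P(\mathrm{EOS}|x)=1/\bar N.$$
Spread the remaining mass $g=1/4-1/\bar N\in[1/8,1/4]$ uniformly on $G$. Then $N$ is geometric with mean $\bar N$.

Draw $\chi\in\{\pm1\}$ uniformly. Call arm 1 *good* if $\chi=1$, and arm 2 good otherwise. Let $Z$ count the rounds that use the other arm.

**Step 2: The instance for (a).** Take $\kappa=\varepsilon/8$ and let $Q_i$ always draft $u_i$. Given $\chi$, let the signs be independent with mean $\chi\Delta$. For every realization, $\alpha_i\le1/2$ and
$$|m_i-\mu(3/8)|\le\kappa\sum_{k\ge1}k2^{1-k}\le\varepsilon,$$
so the arms are $\varepsilon$-stationary.

Every round after the first starts just after a replacement or a bonus token. So no earlier round has evaluated any of its prefixes. Given $\chi$ and the history, the mean length is therefore $\mu_+=\mu(3/8+\kappa\Delta)$ for the good arm and $\mu_-=\mu(3/8-\kappa\Delta)$ for the other.

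Apply (2), averaged over the signs, to the algorithm and to the good arm. The average regret is at least
$$\frac{\mu_+-\mu_-}{\mu_+}\,\mathbb EZ\ge\kappa\Delta\,\mathbb EZ. \tag{14}$$

**Step 3: The instance for (b).** Take $\kappa=1/8$. Let $Q_i$ put mass $1/4$ on $u_i$ and spread $3/4$ uniformly on $G$. Independently for each $x$, let $(\sigma(xv))_{v\in G}$ be a uniformly random sign vector with sum $2\chi$, so its average is $\chi\Delta$. All other signs are $+1$.

Since $P(u_i|x)\ge1/4$, we have $\mathbb P(Y>1\mid x)=g+1/4$. By (5),
$$\mathbb P(Y>2\mid x)=\sum_{v,v'}\min\big\{Q_i(v)Q_i(v'),\ \min\{P(v|x),Q_i(v)\}\,P(v'|xv)\big\}.$$
The nonzero terms fall into three groups.

- Those with $v=u_i$ sum to $(g+1/4)/4$.
- Those with $v,v'\in G$ sum to $g^2$.
- For $v\in G$ and $v'=u_i$, the second argument of the minimum is the smaller, since $g/2\le3/16$. These terms sum to $g(3+\Delta)/8$ for the good arm and $g(3-\Delta)/8$ for the other.

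So both arms are stationary for every realization. Their means are at most $3$ and differ by $g\Delta/4\ge\Delta/32$. By (2), the average regret is at least
$$\Delta\,\mathbb EZ/96. \tag{15}$$

**Step 4: The good arm is hard to identify.** A round reveals at most $L+1$ signs. Everything else the algorithm sees is determined by these signs and by randomness independent of $\chi$.

In (b), prefixes of a given length are evaluated at most three times in total. So at most two siblings of a newly revealed sign have been seen before. In both instances, it follows that a new random sign has conditional probability in $[1/3,2/3]$ of being $+1$. This probability changes by at most $2\Delta$ when $\chi$ is flipped. The sign therefore contributes at most $(2\Delta)^2/(2/9)=18\Delta^2$ to the Kullback–Leibler divergence between the cases $\chi=1$ and $\chi=-1$.

Let $t_0=\lfloor\bar N/(2L+2)\rfloor$. By the chain rule, the divergence over the first $t_0$ rounds is at most $9\Delta^2\bar N\le1/9$. By Pinsker's inequality, the total variation distance is at most $1/4$.

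Each round $t\le t_0$ takes place with probability at least $\mathbb P(N>(L+1)t_0)\ge1/2$. Hence
$$\mathbb P(\text{round }t\text{ uses arm }2\mid\chi=1)+\mathbb P(\text{round }t\text{ uses arm }1\mid\chi=-1)\ge\tfrac12-\tfrac14.$$
Thus $\mathbb EZ\ge t_0/8\ge c\bar N/L$. Since $\Delta\ge1/(10\sqrt{\bar N})$, bounds (14) and (15) give the claimed regret on average, and hence for some realization of the target. ∎
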